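\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.92in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\ILT}{\mathrm{ILT}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\FiLM}{\mathrm{FiLM}}
\DeclareMathOperator{\cost}{cost}

\title{How often must a parametric flow read its parameter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parametric coupling flow feeds its parameter $y\in\R^m$ to every layer. We ask how many layers have to see $y$ for the model to be $C^k$-universal over parametric diffeomorphisms of $\R^d$, when the other layers are unrestricted. We prove that an arbitrary set of parameter-dependent layers, closed under inversion, gives a universal model if and only if it separates points and tangent vectors of the parameter space. In that case, with $p\le m$ padded zeros, $O(k^{m-p})$ such layers suffice for every target and every accuracy. This order is optimal for all layers of bounded size built from the usual smooth activations, even if their weights are arbitrary smooth functions of $y$. Thus each padded zero saves exactly one power of $k$. For conditioning through biases or \texttt{FiLM}, we also find the optimal order in the dimension of the parameter, which is $\Theta(m^k)$.
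\end{abstract}

\section{Introduction}
Invertible neural networks (INNs) built from coupling layers are standard tools for density estimation \cite{Dinh} and inverse problems \cite{Ardizzone}. They approximate diffeomorphisms of $\R^d$ on compact sets \cite{Teshima}, together with their derivatives \cite{Lyu,Ishikawa}.

Often the map to be learned depends on a parameter $y\in\R^m$, such as a time, a vector of physical constants or the context of an optimization problem. Lyu et al.\ \cite{Lyu} introduced \texttt{Para-CFlows} for this situation and studied their universality in the $C^k$-norm, with derivatives taken in both the state and the parameter. In their model every coupling layer receives $y$ through a network of unlimited size, and every linear layer receives it again through a term $By$.

Conditioning is frequently done more sparingly: a large parameter-free network is interrupted in a few places by a simple layer that depends on $y$, for instance a shift or a rescaling \cite{Perez}. We call each such interruption a \emph{read}. This suggests two questions. Which kinds of reads preserve universality? And how many reads are needed?

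With $m$ padded zeros the problem is easy, since the network can keep a copy of $y$. The interesting case is that of fewer zeros, which includes the regime $m\gg d$ emphasized in \cite{Lyu}. There the state has no room for the parameter. One might expect the number of reads to grow with the complexity of the target, or as the error tends to zero. It does neither, but it does grow with the number of derivatives to be approximated.

The paper makes three contributions.
\begin{itemize}
\item We characterize the conditioning mechanisms that give $C^k$-universality. For each of them, with $p\le m$ padded zeros, $O(k^{m-p})$ reads suffice for all targets and accuracies (Thm.~\ref{upper}). A single frozen layer and its inverse can be enough.
\item We prove the matching lower bound for all \emph{tame} mechanisms (Thm.~\ref{lower}). These include linear layers, \texttt{FiLM}, and coupling layers of any fixed size whose weights come from an arbitrary hypernetwork.
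\item For biases and \texttt{FiLM} with $p<m$, we show that the number of reads is $\binom{m-p+k}{k}$ up to a factor polynomial in $\min\{m-p,k\}$, for fixed $d$ and $p$ (Thm.~\ref{bias}). Gradients therefore need a number of reads linear in $m$, and Hessians a quadratic number.
\end{itemize}

\section{Preliminary}
This section fixes the targets, the models and the quantity to be computed, and then reviews earlier work. Throughout, $k,m,d\ge1$ and $p\ge0$ are integers, and
\[
n=d+p,\qquad \mu=\max\{m-p,0\},\qquad Y=[0,1]^m .
\]
Smooth means $C^\infty$. Balls are closed and centered at the origin.

\subsection{Parametric diffeomorphism groups}
{\bf Families.} A \emph{family} on $\R^n$ is a smooth map $F:\R^m\times\R^n\to\R^n$ such that every $F_y=F(y,\cdot)$ is a diffeomorphism. Products and inverses are taken for each $y$, so $(FG)_y=F_y\circ G_y$, and $[F,G]=FGF^{-1}G^{-1}$. Families converge if all their derivatives converge uniformly on compact sets. Products and inverses are continuous in this topology. The orientation-preserving diffeomorphisms $\Diff^+(\R^n)$ are regarded as families that do not depend on $y$.

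{\bf Translations.} For smooth $v:\R^m\to\R^n$, let $T_v$ be the family $x\mapsto x+v(y)$. For a scalar function or a number $u$, we write $T_u=T_{ue_1}$.

{\bf Targets.} Following \cite{Lyu}, $\Diff_c^{k,m,d}$ consists of the $C^k$ maps $F:\R^m\times\R^d\to\R^d$ such that every $F_y$ is a diffeomorphism and $F_y(x)=x$ outside a compact subset of $\R^{m+d}$.

\subsection{INNs with a conditioning mechanism}
{\bf Backbones.} The parameter-free parts of the network come from a set $\mathcal G$ of smooth diffeomorphisms of $\R^n$. We assume that the closure of $\mathcal G$ contains $\Diff^+(\R^n)$. This holds for INNs whose layers approximate all single-coordinate transforms \cite{Lyu,Ishikawa}. For $n\ge2$ it also holds for affine coupling flows with linear layers, by a classical argument recalled in Appendix~\ref{backbone}.

{\bf Mechanisms.} A \emph{mechanism} is any set $\cR$ of families on $\R^n$ that is closed under inversion. Three examples are
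\begin{align*}
\ILT&=\{x\mapsto Ax+By+b:\ A\in \mathrm{GL}_n(\R),\ B\in\R^{n\times m},\ b\in\R^n\},\\
\Bias&=\{x\mapsto x+v(y):\ v\text{ smooth}\},\\
\FiLM&=\{x\mapsto x\odot\exp(\sigma(y))+v(y):\ \sigma,v\text{ smooth}\}.
\end{align*}
The first is the group of parametric linear layers of \cite{Lyu}. In the other two, $v$ and $\sigma$ may be restricted to any class of networks that is dense in the smooth functions, without changing our results.

{\bf Networks with $N$ reads.} We put
\[
\mathcal W_N(\cR)=\{g_a R^a g_{a-1}\cdots g_1R^1g_0:\ 0\le a\le N,\ g_i\in\mathcal G,\ R^i\in\cR\}.
\]
A network $W$ computes the map $\pi W\iota:(y,x)\mapsto\pi(W_y(\iota x))$. Here $\iota(x)=(x,0)$ appends $p$ zeros and $\pi$ keeps the first $d$ coordinates.

\subsection{Universality and the number of reads}
\begin{defi}(Number of reads.)
A mechanism $\cR$ is $C^k$-universal if, for every $F\in\Diff_c^{k,m,d}$, every ball $K\subset\R^d$ and every $\epsilon>0$, there are $N$ and $W\in\mathcal W_N(\cR)$ with
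\[
\Vert F-\pi W\iota\Vert_{C^k(Y\times K)}<\epsilon .
\]
We denote by $N_k(\cR)$ the least $N$ that works for all $F$, $K$ and $\epsilon$, and put $N_k(\cR)=\infty$ if there is none.
\end{defi}

\begin{defi}(Separating mechanisms.)
A mechanism $\cR$ is separating if the following two conditions hold.

1) For distinct $y,y'\in Y$, there are $R\in\cR$ and $x\in\R^n$ with $R_y(x)\ne R_{y'}(x)$.

2) For $y\in Y$ and $\xi\in\R^m\setminus\{0\}$, there are $R\in\cR$ and $x\in\R^n$ with $D_yR(y,x)\xi\ne0$.
\end{defi}

\begin{defi}(Tame mechanisms.)
A mechanism $\cR$ is tame if there are finitely many smooth maps $\Psi:\Theta_\Psi\times\R^n\to\R^n$, with $\Theta_\Psi\subset\R^e$ open, such that:

1) they are all definable in one o-minimal expansion of the real field;

2) every $R\in\cR$ has the form $R_y(x)=\Psi(\theta(y),x)$ for one of these maps and some smooth $\theta:\R^m\to\Theta_\Psi$.
\end{defi}

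One should think of $\Psi$ as a layer of fixed architecture and of $\theta(y)$ as its weights and side inputs. No definability is required of $\theta$. By Wilkie's theorem that the real exponential field is o-minimal \cite{Wilkie}, condition 1) holds for formulas built from algebraic operations, $\exp$ and $\log$, and for their inverses. This covers $\ILT$, $\Bias$, $\FiLM$, and coupling layers of bounded size with sigmoid, $\tanh$ or softplus activations.

\subsection{Related works}
{\bf Coupling flows.} The universality theorems of \cite{Teshima,Lyu,Ishikawa} use a number of layers that depends on the target, and in the parametric theorem of \cite{Lyu} all these layers depend on $y$. Koehler et al.\ \cite{Koehler} obtain constant depth for approximation of distributions in Wasserstein distance. Geshkovski and Ruiz-Balet \cite{GR}, motivated by conditional sampling, approximate a diffeomorphism in Lebesgue norms and its push-forward measure in total variation. These works do not count parameter-dependent layers separately.

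{\bf Conditioning and ensemble control.} Galanti and Wolf \cite{GW} compare hypernetworks with embeddings of the parameter, by counting weights as a function of the uniform error. Ensemble control steers a family of systems with controls that do not depend on the parameter. There, iterated Lie brackets produce functions of the parameter \cite{LK,ABS}, and more brackets are used as the error decreases. Our separation condition is the one in Nachbin's theorem on dense algebras of smooth functions \cite{Nachbin}. We know of no earlier bound on the number of reads, upper or lower, in terms of $k$.

{\bf Superpositions and commutators.} Networks of fixed size with specially designed activations can reach arbitrary accuracy in Sobolev norms \cite{LYZ}; they are not required to be invertible or to work in a given state dimension. Our proofs borrow several classical ideas. The shifted grids are those of Kolmogorov and Ostrand \cite{Kolmogorov,Ostrand}, and counting Taylor coefficients goes back to Hilbert (see \cite{Vitushkin}). Computing with short words in a group is the method of Barrington and of Ben-Or and Cleve \cite{Barrington,BC}. Commutators with a displacing map are a standard tool for diffeomorphism groups \cite{BIP}.

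\section{Main results}
Section~\ref{sec:general} gives the upper bound for all mechanisms, and Section~\ref{sec:tame} the matching lower bound. Section~\ref{sec:bias} treats parameters of high dimension. We outline each argument here and give the full proofs in Appendix~\ref{proofs}.

\subsection{General mechanisms}\label{sec:general}
\begin{theorem}\label{upper}
For a mechanism $\cR$, the following are equivalent.

1) $\cR$ is $C^1$-universal.

2) $\cR$ is separating.

3) There is a constant $C$ such that $N_k(\cR)\le C\binom{\mu+k}{k}$ for all $k\ge1$.
\end{theorem}
\begin{proof}[Outline]
The substance is the implication from 2) to 3), which has three steps.

First, by magnifying the action of $\cR$ near a point, we obtain translations $T_u$ for an algebra of functions $u(y)$. Applying an arbitrary smooth function of one variable to $u$ at most doubles the number of reads (Lem.~\ref{zoom}).

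Second, suppose that $K$ contains the supports of all $F_y$, and that $u=\sum_cu_c$ exceeds the diameter of $K$. Then
\begin{equation}\label{key}
F=\Big(\prod_c F\,T_{u_c}F^{-1}\Big)T_{-u}\qquad\text{on }Y\times K,
\end{equation}
because the product in parentheses is $FT_uF^{-1}$, and $F^{-1}$ fixes $T_{-u}(K)$ pointwise. We use a bounded number of functions $u_c$, each supported in a disjoint union of small cells.

Third, on each cell we replace $F$ by a noncommutative Taylor polynomial, with one commutator for each monomial (Lem.~\ref{taylor}). All cells belonging to one $u_c$ share the same reads: the state is sent to a distant region that depends on the cell, and the backbone acts differently in each region (Lem.~\ref{rooms}).
\end{proof}

\begin{remark}
We do not use the generation theorems in \cite[Thms.~3.2 and 3.7]{Lyu}. They rest on the connectedness of the compactly supported diffeomorphism group, which fails for $\R^6$ \cite{Milnor}. Approximation on compact sets is not affected, and Eq.~\eqref{key} needs no isotopy.
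\end{remark}

\subsection{Tame mechanisms}\label{sec:tame}
One could hope to save reads by making each of them more elaborate. The next bound does not depend on the size of the layers $\Psi$ or on the encoders $\theta$.

\begin{theorem}\label{lower}
If $\cR$ is tame, then
\begin{equation}\label{lowerbound}
N_k(\cR)+1\ \ge\ \frac dn\,\binom{m+d+k}{k}\Big/\binom{n+k}{k}.
\end{equation}
If $N+1$ is smaller than the right-hand side, then for every ball $K$ the targets that can be approximated with $N$ reads are nowhere dense among all targets, for $\Vert\cdot\Vert_{C^k(Y\times K)}$.
\end{theorem}
\begin{proof}[Outline]
We count Taylor coefficients at many points $(y_0,x_1),\dots,(y_0,x_M)$ with a common parameter. The encoders contribute only once, so their contribution becomes negligible as $M\to\infty$. Tameness ensures that passing to limits does not increase the count. See Appendix~\ref{prooflower}.
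\end{proof}

For $p<m$, the quotient of binomial coefficients in Eq.~\eqref{lowerbound} equals
\begin{equation}\label{symmetric}
\frac{(n+\mu+k)!\,n!}{(n+\mu)!\,(n+k)!}=\prod_{i=1}^{\mu}\Big(1+\frac{k}{n+i}\Big)=\prod_{i=1}^{k}\Big(1+\frac{\mu}{n+i}\Big).
\end{equation}
Together with Thm.~\ref{upper}, this determines the order of growth for every tame mechanism.

\begin{cor}\label{dichotomy}
Let $\cR$ be tame. If $\cR$ is not separating, it is not $C^1$-universal. If it is separating, then
\[
N_k(\cR)=\Theta\big(k^{\max\{m-p,\,0\}}\big)\qquad(k\to\infty).
\]
In particular, for separating $\cR$, one number of reads serves for all $k$ if and only if $p\ge m$.
\end{cor}

\subsection{High-dimensional parameters}\label{sec:bias}
For the standard mechanisms we can control the dependence on $m$ and $k$ together.

\begin{theorem}\label{bias}
Let $p<m$ and $\ell=\min\{\mu,k\}$. For every tame mechanism $\cR\supseteq\Bias$,
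\[
\frac dn\binom{n+\ell}{n}^{-1}\binom{\mu+k}{k}-1\ \le\ N_k(\cR)\ \le\ 20\,\ell\binom{\mu+k}{k}.
\]
Hence $N_k(\cR)=\Theta(m^k)$ as $m\to\infty$, with constants depending only on $d,p,k$. The same lower bound holds for $\ILT$, and $N_k(\ILT)\le44(\mu+1)\ell^3\binom{\mu+k}{k}$.
\end{theorem}
\begin{proof}[Outline]
The construction for Thm.~\ref{upper} uses $\mu+1$ grids, and so loses a factor of order $m$. We run it with Taylor polynomials of degree $k-1$ only. The remaining error is small enough for corrections to commute to leading order. We remove it on finer grids, with about one grid for each monomial (Lem.~\ref{quasi}). See Appendix~\ref{proofbias}.
\end{proof}

\section{Consequences for \texttt{Para-CFlows}}
The networks of \cite{Lyu} receive $y$ through the conditioners of the coupling layers and through the linear layers. By Thm.~\ref{bias} and Appendix~\ref{backbone}, the second route is enough when $n\ge2$. The parameter can be removed from all conditioners, and from all but a fixed number of linear layers, without losing $C^k$-universality. (For $p\ge m$, use Thm.~\ref{upper}.)

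In the other direction, fix any bound on the size of the conditioners that receive $y$, with activations as in Section~2.3. Then Thm.~\ref{lower} applies. For $m=100$ and $d=2$, the dimensions of one experiment in \cite{Lyu}, and with one padded zero, it gives $N_1\ge17$ and $N_2\ge357$. These are worst-case numbers; a particular target may need far fewer reads.

The growth in $k$ disappears if a few reads have unlimited size.

\begin{prop}\label{wide}
Suppose that $\cR$ contains $\Bias$ and all families that change a single coordinate. Then $N_k(\cR)\le4(\mu+1)+d$ for all $k$.
\end{prop}

The proof is in Appendix~\ref{proofwide}. By Thm.~\ref{lower}, for $p<m$ and large $k$ no tame mechanism can match this bound, however large its layers are.

\section{Examples}
{\bf A frozen twist.} Let $m=1$, $d=2$, $p=0$, and let $R_y$ rotate each point $x$ about the origin by the angle $\arctan\big(y/(1+|x|^2)\big)$. This is a smooth semialgebraic relative of the ``Taiji'' map of \cite{Lyu}. The mechanism $\{R,R^{-1}\}$ is tame and separating. Thus $\Theta(k)$ copies of this one layer and its inverse, with parameter-free layers between them, are necessary and sufficient for $C^k$-universality.

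{\bf A one-dimensional state.} Let $d=1$, $p=0$ and $R_y(x)=x+\sum_{i=1}^me^{y_i}\tanh(x-i)$. The functions $\tanh(x-i)$ are linearly independent, so $\{R,R^{-1}\}$ is separating, and $N_k=\Theta(k^m)$.

{\bf Tameness cannot be dropped, even for one layer.} This example follows Birkhoff's universal function \cite{Birkhoff}. Let $p=0$, and let $F^1,F^2,\dots$ list a countable dense set of smooth targets, each infinitely often. Put $R=\prod_jT_{a_j}F^jT_{-a_j}$. If the numbers $a_j$ grow fast enough, the supports are disjoint and locally finite, and $T_{-a_j}RT_{a_j}=F^j$ on the ball of radius $j$. Hence $N_k(\{R,R^{-1}\})=1$ for all $k$.

\section{Conclusion}
A conditioning mechanism is universal exactly when it separates points and tangent vectors. If it is also tame, it needs $\Theta(k^{m-p})$ reads for $p\le m$, so the exponent depends on the padding and not on the mechanism. For biases and \texttt{FiLM}, the order in $m$ is $\Theta(m^k)$.

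Only reads have been counted. We do not bound the size or the condition numbers of the backbones, and we make no claim about training. Two gaps remain. For fixed $k$, our bounds for $\ILT$ differ by a factor of order $m$. The optimal dependence on $d$ is also open.

\appendix
\section{Norms and scaled estimates}
We use $\Vert f\Vert_{C^k(Z)}=\sum_{|\alpha|\le k}\sup_Z|D^\alpha f|$. For a ball $B$, let $B^+$ be the ball whose radius is larger by $1$. The set $Y\times B$ is the closure of its interior, so smooth maps that agree on it have the same derivatives on it.

Let a map $H(y,x)$ and a number $\epsilon>0$ depend on a small scale $\delta$. We write $H=O_\delta(\epsilon)$ on $Y\times B$ if, for all multi-indices $\alpha,\beta$,
\[
|\partial_y^\alpha\partial_x^\beta H|\le C_{\alpha\beta}\,\epsilon\,\delta^{-|\alpha|}\qquad\text{on }Y\times B,
\]
with constants independent of $\delta$. Equivalently, every derivative of $\epsilon^{-1}H(\delta y,x)$ is bounded independently of $\delta$. This implies $\Vert H\Vert_{C^k(Y\times B)}\le C\epsilon\delta^{-k}$, and also $H=O_h(\epsilon)$ for any scale $h\le\delta$.

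After rescaling $y$, the chain rule and Taylor's formula with integral remainder give two rules. Compositions are taken in $x$.

(A1) Let $E,E'$ be $O_\delta(1)$ on $Y\times B'$, and let $H,H'$ be $O_\delta(1)$ on $Y\times B$ with values in $B'$. If $E-E'$ and $H-H'$ are $O_\delta(\epsilon)$, then $E\circ H-E'\circ H'=O_\delta(\epsilon)$ on $Y\times B$.

(A2) Let $E=O_\delta(1)$ and $U,U'=O_\delta(\epsilon)$ on $Y\times B^+$, where $\epsilon\to0$. Then, on $Y\times B$,
\[
E\circ(I+U)=E+(D_xE)U+O_\delta(\epsilon^2),\qquad (I+U')\circ(I+U)=I+U+U'+O_\delta(\epsilon^2).
\]

\section{Proofs}\label{proofs}
\subsection{Proofs for Theorem~\ref{upper}}
For all upper bounds we may take $\mathcal G=\Diff^+(\R^n)$, because products are continuous. We may also assume that the target is smooth. Indeed, mollifying $F-I$ approximates $F$ in $C^k$ by smooth maps with compact support and invertible Jacobian in $x$. For fixed $y$, such a map is a proper local diffeomorphism of $\R^d$, hence a diffeomorphism.

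\subsubsection{Functions of finite cost}
For a family $S$ on $\R^n$, let $\cost(S)$ be the least $N$ such that $S$ lies in the closure of $\mathcal W_N(\cR)$, or $\infty$ if there is none. Cost is subadditive under products, invariant under inversion, and zero on $\Diff^+(\R^n)$. A limit of families of cost at most $N$ has cost at most $N$.

For $u\in C^\infty(\R^m)$ put $\cost(u)=\cost(T_u)$. For every constant vector $a$ we have $\cost(T_{ua})\le\cost(u)$. This follows by conjugating with a linear map of positive determinant, after an inversion if $n=1$ and $a<0$.

\begin{lemma}\label{zoom}
Let $S$ be a family on $\R^n$, let $a\in\R^n$, and let $X$ be a smooth vector field on $\R^n$. Then $v(y)=DS_y(a)^{-1}X(S_y(a))$ satisfies $\cost(T_v)\le2\cost(S)$. Moreover, for all smooth $u,u':\R^m\to\R$ and $\phi:\R\to\R$,
\begin{equation}\label{rules}
\begin{gathered}
\cost(u+u')\le\cost(u)+\cost(u'),\qquad \cost(\phi\circ u)\le2\cost(u),\\
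\cost(uu')\le4\big(\cost(u)+\cost(u')\big),
\end{gathered}
\end{equation}
and each component of a smooth $v:\R^m\to\R^n$ has cost at most $2\cost(T_v)$.
\end{lemma}
\begin{proof}
By taking limits we may assume that $X$ has compact support. Then $I+\epsilon X\in\Diff^+(\R^n)$ for small $\epsilon$. The map
\[
H(\epsilon,y,x)=S_y^{-1}\big((I+\epsilon X)(S_y(a+\epsilon x))\big)-a
\]
is smooth and vanishes at $\epsilon=0$. For small $\epsilon>0$, $H/\epsilon$ is a family of cost at most $2\cost(S)$. As $\epsilon\to0$ it converges, with all derivatives, to $\partial_\epsilon H(0,y,x)=x+v(y)$. This proves the first claim.

Apply it with $S=T_u$, $a=0$, $X=\phi(x_1)e_1$ to get the rule for $\phi\circ u$. Apply it with $S=T_v$, $a=0$, $X=x_ie_1$ to get the rule for components. The rule for sums is clear, and the rule for products follows from $4uu'=(u+u')^2-(u-u')^2$.
\end{proof}

\begin{lemma}\label{atlas}
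If $\cR$ is separating, there are smooth maps $\rho_\nu:\R^m\to[0,1]$ and $\kappa_\nu,\eta_\nu:\R^m\to\R^m$, $1\le\nu\le q$, such that:

1) $\rho_\nu$ and the components of $\kappa_\nu$ have finite cost;

2) $\sum_\nu\rho_\nu\ge1$ on $Y$;

3) $\eta_\nu(\kappa_\nu(y))=y$ whenever $y\in Y$ and $\rho_\nu(y)\ne0$.
\end{lemma}
\begin{proof}
Fix $y_0\in Y$. For $R\in\cR$ and $a\in\R^n$, apply Lem.~\ref{zoom} with $X(x)=x-R_{y_0}(a)$. It shows that the components of
\[
v(y)=DR_y(a)^{-1}\big(R_y(a)-R_{y_0}(a)\big)
\]
have finite cost. All these functions vanish at $y_0$. By separation, they have no other common zero in $Y$, and their differentials at $y_0$ have no common nonzero kernel vector.

So $m$ of them form a map $\kappa$ that is a local diffeomorphism at $y_0$. Cutting off its local inverse gives a smooth $\eta$ with $\eta\circ\kappa=I$ on an open neighborhood $U$ of $y_0$. By compactness, a finite sum $u$ of squares of the same functions is positive on $Y\setminus U$. For a suitable $\phi$, the function $\rho=\phi\circ u$ takes values in $[0,1]$, equals $1$ near $y_0$, and vanishes on $Y\setminus U$. Finitely many of the neighborhoods on which $\rho=1$ cover $Y$.
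\end{proof}

For $\ILT$ and $\Bias$ we take $q=1$, $\rho_1=1$ and $\kappa_1=\eta_1=I$.

\subsubsection{Sharing reads between cells}
Call a smooth map $E:Y\times\R^d\to\R^d$ \emph{$N$-realizable} if for every ball $B$ there is a family $\hat E$ on $\R^n$ with
\[
\cost(\hat E)\le N,\qquad \hat E_y(x,0)=(E_y(x),0)\quad\text{on }Y\times B .
\]
The numbers $N$ add under composition. An $N$-realizable map is a limit of maps $\pi W\iota$, with $W\in\mathcal W_N(\cR)$, in every $C^k(Y\times B)$.

We use only the first $m-\mu=\min\{m,p\}$ padded coordinates and denote them by $z$. Any others are left untouched and omitted from the notation.

\begin{lemma}\label{rooms}
Let $u_0,u_1,\dots$ and $J$ be smooth functions on $\R^m$, and let $s:\R^m\to\R^{m-\mu}$ be smooth. Let $\omega$ be a word in letters $g_i^{\pm1}$ and $T_{u_i}^{\pm1}$ that reduces to the empty word when the letters $T_{u_0}^{\pm1}$ are deleted.

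Suppose that $J$ takes distinct integer values $J_j$ on finitely many sets $Y_j\subset Y$, and that $u_0=0$ on the rest of $Y$. Let $g^j_{i,z}$ be diffeomorphisms of $\R^d$, smooth in $(z,x)$ and all supported in one ball. For $y\in Y_j$, define $E_y$ by substituting $g^j_{i,s(y)}$ for $g_i$ in $\omega$. For the other $y\in Y$, put $E_y=I$.

Then $E$ is smooth and $N$-realizable with $N=2c_*+\sum\cost(u_i)$. The sum is over all occurrences of translations in $\omega$, and $c_*$ is any bound for $\cost(T_{(\Delta Je_1,\,s)})$ that holds for all $\Delta>0$. One may take $c_*=\cost(J)+\sum_i\cost(s_i)$.
\end{lemma}
\begin{proof}
Given $B$, let $A_0$ be the radius of a ball containing $B$ and all the supports. Let $A_1$ be the sum of $\max_Y|u_i|$ over all occurrences, and fix $\Delta>2A_0+A_1$. Define
\[
\hat g_i(x,z)=\Big(\big(\textstyle\prod_jT_{\Delta J_j}\,g^j_{i,z}\,T_{-\Delta J_j}\big)(x),\ z\Big).
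\]
The factors have disjoint supports, and $\hat g_i\in\Diff^+(\R^n)$. Let $\hat\omega$ be $\omega$ with $\hat g_i$ in place of $g_i$. Put $S=T_{(\Delta Je_1,\,s)}$ and $\hat E=S^{-1}\hat\omega S$. Then $\cost(\hat E)\le N$, and $\hat E_y=I$ wherever $u_0(y)=0$.

Let $y\in Y_j$ and $x\in B$. The map $S_y$ sends $(x,0)$ to $(x+\Delta J_je_1,s(y))$. While $\hat\omega$ is evaluated, the second entry stays equal to $s(y)$, and the first stays within $A_0+A_1$ of $\Delta J_je_1$. Hence only the $j$-th factor of each $\hat g_i$ acts, and $\hat E_y(x,0)=(E_y(x),0)$. This also shows that $E$ is smooth.
\end{proof}

{\bf Shifted grids.} Fix a mesh $\delta>0$ and an integer $l>\mu$. For $0\le c<l$ and $j\in\Z^\mu$, the \emph{cell} $Q_{c,j}\subset\R^\mu$ is the closed cube with center $t_{c,j}=\delta(j+\frac cl\mathbf 1)$ and side $\delta(1-\frac1{2l})$. The cells with a given $c$ are disjoint and form the $c$-th grid.

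Choose a smooth $1$-periodic $\psi:\R\to[0,1]$ that equals $1$ within distance $\frac1{3l}$ of $\frac12+\Z$ and vanishes at distance at least $\frac1{2l}$ from it. Choose a smooth $\phi:\R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. Put
\[
\chi_c(t)=\phi\Big(\sum_{i=1}^\mu\psi\big(t_i/\delta-c/l\big)\Big).
\]
The support of $\chi_c$ lies in the interiors of the cells of the $c$-th grid. For each $i$, the term $\psi(t_i/\delta-c/l)$ is nonzero for at most one $c$. Therefore
\begin{equation}\label{cover}
\text{for every $t$, at least $l-\mu$ of the numbers $\chi_c(t)$ equal $1$.}
\end{equation}
If $\mu=0$, each grid is a single point and $\chi_c=1$.

\subsubsection{Noncommutative Taylor polynomials}
\begin{lemma}\label{straight}
For every ball $B\subset\R^d$ there is $\epsilon_0>0$ with the following property. To each smooth vector field $X$ with $\Vert X\Vert_{C^1(B^{++})}\le\epsilon_0$ one can assign a diffeomorphism $\Gamma(X)$, supported in $B^{++}$, such that
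\[
[\Gamma(X),T_\lambda](x)=x+\lambda\tilde X(x)+\lambda^2Z(\lambda,x),\qquad \tilde X=X\ \text{ on }B,
\]
with $\tilde X$ and $Z$ smooth. If $X$ depends smoothly on parameters, so do $\Gamma(X)$, $\tilde X$ and $Z$. For $|\lambda|\le1$, their derivatives, including those in the parameters, are bounded in terms of bounds for the derivatives of $X$.
\end{lemma}
\begin{proof}
Take a cutoff $\zeta$ that equals $1$ on $B^+$ and is supported in the interior of $B^{++}$. Let $\Phi_\lambda$ be the flow of $e_1+\zeta X$, and put
\[
\gamma(x)=\Phi_{x_1}(0,x_2,\dots,x_d),\qquad \Gamma=I+\zeta\cdot(\gamma-I).
\]
By Gr\"onwall's inequality, $|\Gamma-I|$ and $\Vert D\Gamma-I\Vert$ are less than $\frac12$ if $\epsilon_0$ is small. So $\Gamma$ is a diffeomorphism, and it equals $\gamma$ near $\Gamma^{-1}(B)$. Since $\partial_1\gamma=(e_1+\zeta X)\circ\gamma$, we get $\Gamma_*e_1=e_1+X$ on $B$.

The commutator is the identity at $\lambda=0$, where its derivative in $\lambda$ is $\tilde X=\Gamma_*e_1-e_1$. Taylor's formula gives $Z$. The last two assertions follow from the smooth dependence of flows on parameters and from $\Vert(D\Gamma)^{-1}\Vert\le2$.
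\end{proof}

\begin{lemma}\label{taylor}
Let $G_w$, $w\in\R^m$, be a family on $\R^d$ supported in a fixed ball. Let $r\ge0$, and let $\Omega\subset\R^m$ and $B\subset\R^d$ be balls. For $\alpha\in\mathbb N^\mu$ with $1\le|\alpha|\le r$ there are constants $\Lambda_\alpha$ and families $g_{\alpha,w}$, supported in $B^{++}$, such that
\[
P_{w,\tau}=G_w\prod_{1\le|\alpha|\le r}\big[g_{\alpha,w},\,T_{\Lambda_\alpha\tau^\alpha}\big]\qquad(\tau\in\R^\mu)
\]
satisfies $P_{w,\tau}(x)=G_{w+(0,\tau)}(x)+O(|\tau|^{r+1})$ as $\tau\to0$, uniformly on $\Omega\times B$. The factors are ordered by increasing degree.
\end{lemma}
\begin{proof}
The case $r=0$ is clear. Let $r\ge1$, and suppose that $P$ has been constructed for $r-1$. Then, on $\Omega\times B$,
\[
P_{w,\tau}^{-1}G_{w+(0,\tau)}(x)=x+\sum_{|\alpha|=r}\tau^\alpha X_{\alpha,w}(x)+O(|\tau|^{r+1}).
\]
The Taylor coefficients $X_{\alpha,w}(x)$ are smooth on $\R^m\times\R^d$. Multiply them by a compactly supported function of $w$ that equals $1$ on $\Omega$. For large $\Lambda_\alpha$ we can then put $g_{\alpha,w}=\Gamma(X_{\alpha,w}/\Lambda_\alpha)$.

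By Lem.~\ref{straight}, the product of the new commutators equals $x+\sum_{|\alpha|=r}\tau^\alpha X_{\alpha,w}(x)+O(|\tau|^{2r})$ on $\Omega\times B$. Since $2r\ge r+1$, multiplying $P$ on the right by this product completes the induction.
\end{proof}

\subsubsection{The construction}
\begin{prop}\label{main}
Let $\cR$ be separating, $F$ a smooth target, $K$ a ball and $r\ge0$. Put $b_r=\binom{\mu+r}{r}$. For all small $\delta$ there is an $N$-realizable map $E$ with
\[
E-F=O_\delta(\delta^{r+1})\quad\text{on }Y\times K,\qquad N\le Cb_r,
\]
where $C$ is independent of $F,K,r,\delta$.

For $\Bias$ one can take $N=4(\mu+1)b_r$, and $Y$ may be replaced by any cube. For $\ILT$, if $\mu,r\ge1$, one can take $N=44(\mu+1)\min\{\mu,r\}^3b_r$.
\end{prop}
\begin{proof}
{\bf Step 1: the exact factorization.} Enlarge $K$ so that it contains the supports of all $F_y$, and fix $L>\operatorname{diam}K$. Take the maps of Lem.~\ref{atlas} and write $\kappa_\nu=(s_\nu,t_\nu)$, with values in $\R^{m-\mu}\times\R^\mu$. Use $l=\mu+1$ grids of mesh $\delta$, and put
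\[
u_{\nu,c}=L\rho_\nu\cdot(\chi_c\circ t_\nu),\qquad u=\sum_{\nu,c}u_{\nu,c}.
\]
By Eq.~\eqref{cover}, $L\le u\le q(\mu+1)L$ on $Y$. Hence Eq.~\eqref{key} holds with the $q(\mu+1)$ factors $FT_{u_{\nu,c}}F^{-1}$. These factors and $T_{-u}$ are $O_\delta(1)$ on every ball. When Eq.~\eqref{key} is evaluated on $Y\times K$, all intermediate points lie in a ball $B_0\supseteq K$ that is independent of $\delta$.

{\bf Step 2: replacing one factor.} Fix $\nu$ and $c$, and write $s=s_\nu$, $t=t_\nu$ and $G_w=F_{\eta_\nu(w)}$. For $y\in Y$ we have
\[
F_yT_{u_{\nu,c}(y)}F_y^{-1}=G_{\kappa_\nu(y)}T_{u_{\nu,c}(y)}G_{\kappa_\nu(y)}^{-1}.
\]
Indeed, $F_y=G_{\kappa_\nu(y)}$ where $\rho_\nu\ne0$, and elsewhere both sides are the identity.

Let $B$ be the $L$-neighborhood of $B_0^+$, and let $\Omega$ be a ball containing the $1$-neighborhood of $\kappa_\nu(Y)$. Take $P$ from Lem.~\ref{taylor}; it does not depend on $\delta$. Let $w\in\Omega$, $x\in B_0^+$ and $0\le\lambda\le L$. The point $x'=G_{w+(0,\tau)}^{-1}(x)$ lies in $B_0^+$, so $P_{w,\tau}^{-1}(x)=x'+O(|\tau|^{r+1})$. Also $x'+\lambda e_1\in B$. Hence the left side of the next equation is $O(|\tau|^{r+1})$, and Taylor's formula gives
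\begin{equation}\label{remainder}
P_{w,\tau}T_\lambda P_{w,\tau}^{-1}(x)-G_{w+(0,\tau)}T_\lambda G_{w+(0,\tau)}^{-1}(x)=\sum_{|\alpha|=r+1}\tau^\alpha H_\alpha(w,\tau,\lambda,x),
\end{equation}
with smooth maps $H_\alpha$ that are independent of $\delta$.

Only finitely many of the sets $Y_j=\{y\in Y:t(y)\in Q_{c,j}\}$ are nonempty. For $y\in Y_j$ put
\[
w=(s(y),t_{c,j}),\qquad\tau=t(y)-t_{c,j},\qquad E^{\nu,c}_y=P_{w,\tau}T_{u_{\nu,c}(y)}P_{w,\tau}^{-1}.
\]
For the other $y\in Y$ put $E_y^{\nu,c}=I$. On $Y_j$ we have $w\in\Omega$, $w+(0,\tau)=\kappa_\nu(y)$ and $\tau=O_\delta(\delta)$, while $w$ and $u_{\nu,c}$ are $O_\delta(1)$, uniformly in $j$. If $t(y)$ is not interior to a cell, then $u_{\nu,c}$ vanishes near $y$. So Eq.~\eqref{remainder} yields
\[
E^{\nu,c}-FT_{u_{\nu,c}}F^{-1}=O_\delta(\delta^{r+1})\qquad\text{on }Y\times B_0^+.
\]
Put $E=\big(\prod_{\nu,c}E^{\nu,c}\big)T_{-u}$. Apply (A1) once for each factor. For small $\delta$ the intermediate points stay in $B_0^+$, and we obtain $E-F=O_\delta(\delta^{r+1})$ on $Y\times K$.

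{\bf Step 3: counting reads.} Let $c_0$ bound the costs in Lem.~\ref{atlas}. Choose a smooth $\sigma:\R\to\R$ that equals $a$ within distance $\frac12-\frac1{4l}$ of each integer $a$. With $\nu,c$ fixed as before, define functions on all of $\R^m$ by
\[
j_i(y)=\sigma\big(t_i(y)/\delta-c/l\big),\qquad \tau_i(y)=t_i(y)-\delta\big(j_i(y)+c/l\big),\qquad J=\sum_{i=1}^\mu A^ij_i .
\]
On $Y_j$, this $\tau$ is the one used in Step 2. For a large integer $A$, the function $J$ takes distinct integer values on the nonempty sets $Y_j$.

Thus Lem.~\ref{rooms} applies to $E^{\nu,c}$, with $u_0=u_{\nu,c}$ and with the diffeomorphisms $G_{(z,t_{c,j})}$ and $g_{\alpha,(z,t_{c,j})}$. The word contains $T_{u_0}$ once, and $4(b_r-1)$ translations by multiples of monomials $\tau^\alpha$.

Each $j_i$, and each power of $\tau_i$, is a smooth function of $t_i$ alone. So it costs at most $2c_0$, whatever the mesh and the exponent. A monomial $\tau^\alpha$ is a product of at most $\ell_r=\min\{\mu,r\}$ such powers. Multiplying along a balanced binary tree and using Eq.~\eqref{rules}, we get
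\[
\cost(\tau^\alpha)\le4^{\lceil\log_2\ell_r\rceil}\cdot2c_0\ell_r\le8c_0\ell_r^3 .
\]
Similarly, $\cost(J)\le2\mu c_0$, $\cost(\chi_c\circ t)\le4\mu c_0$ and $\cost(u_{\nu,c})\le4(4\mu+1)c_0$. Summing over $\nu,c$ and adding $\cost(u)$ gives $N\le Cb_r$, with $C$ depending only on $q,c_0,m$.

For $\Bias$ every translation costs at most $1$. So $N\le(\mu+1)\big(4(b_r-1)+3\big)+1\le4(\mu+1)b_r$, and the choice of the cube played no role. For $\ILT$ we have $c_0=1$, $c_*\le2\mu+1$ and $\cost(u_{1,c})\le4\mu$. Since $b_r\ge\mu+1$ for $r\ge1$,
\[
N\le(\mu+1)\big(32\ell_r^3(b_r-1)+2(2\mu+1)+8\mu\big)\le44(\mu+1)\ell_r^3b_r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{upper}]
Assume 2). Prop.~\ref{main} with $r=k$ gives $\Vert E-F\Vert_{C^k(Y\times K)}=O(\delta)$, which proves 3). Clearly 3) implies 1).

Now assume that 2) fails. Then either there are $y\ne y'$ in $Y$ with $W_y=W_{y'}$ for every network $W$, or, by the chain rule, there are $y\in Y$ and $\xi\ne0$ with $D_yW(y,\cdot)\xi=0$ for every network $W$. Both properties pass to $C^1$ limits. Each fails for a target $x+\epsilon\phi(y)\zeta(x)e_1$ with suitable compactly supported $\phi,\zeta$ and small $\epsilon$. So 1) fails.
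\end{proof}

\subsection{Proof for Theorem~\ref{lower}}\label{prooflower}
We use the following facts about an o-minimal expansion of the real field \cite{Dries}. Partial derivatives of smooth definable maps are definable. The image of a definable subset of $\R^a$ under a definable map has dimension at most $a$. Finite unions and closures do not increase dimension. A definable subset of $\R^b$ of dimension less than $b$ has empty interior.

\begin{proof}
Fix $N$, a ball $K$, an interior point $y_0$ of $Y$, and distinct interior points $x_1,\dots,x_M$ of $K$. For a $C^k$ map $f:Y\times K\to\R^d$, let $\mathcal J(f)$ list its partial derivatives of order at most $k$ at the points $(y_0,x_j)$. Thus
\[
\mathcal J(f)\in\R^{b},\qquad b=Md\binom{m+d+k}{k}.
\]

Consider a network $W=g_aR^a\cdots R^1g_0$ with $a\le N$ and $R^i_y=\Psi_i(\theta_i(y),\cdot)$. There are finitely many choices of $a$ and $\Psi_1,\dots,\Psi_a$. Fix one, and record:

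1) the derivatives of order at most $k$ of each $\theta_i$ at $y_0$;

2) for each $j$ and $i$, the derivatives of order at most $k$ of $g_i$ at the point where it is evaluated on the input $(y_0,x_j)$.

\noindent These data consist of at most
\[
b'=Ne\binom{m+k}{k}+M(N+1)\,n\binom{n+k}{k}
\]
real numbers. They include the values $\theta_i(y_0)$ and the outputs of $g_{i-1}$, which are the arguments of $\Psi_i$. By the chain rule, $\mathcal J(\pi W\iota)$ is a polynomial in the data and in derivatives of the $\Psi_i$ at these arguments. It is therefore a definable function of the data.

Hence all vectors $\mathcal J(\pi W\iota)$, $W\in\mathcal W_N(\cR)$, lie in a closed definable set $\Sigma\subset\R^b$ of dimension at most $b'$. So does $\mathcal J(F)$ for every $C^k$ limit $F$ of these maps.

If $N+1$ is smaller than the right side of Eq.~\eqref{lowerbound}, then $b'<b$ for large $M$, and $\Sigma$ has empty interior. Given any target $F$, add to it polynomials with small coefficients, multiplied by fixed cutoffs around the points $(y_0,x_j)$. The results are targets close to $F$, and their images under $\mathcal J$ fill a neighborhood of $\mathcal J(F)$. So the closed set of targets with $\mathcal J(F)\in\Sigma$ has empty interior. This proves both assertions.
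\end{proof}

\subsection{Proofs for Theorem~\ref{bias}}\label{proofbias}
We need a quasi-interpolant, in the spirit of \cite{BF}, that uses few grids.

\begin{lemma}\label{quasi}
Let $\mu\ge1$ and $M=\binom{\mu+k}{k}+(k+1)\mu$. For $1\le i\le M$ there are a grid of mesh $1$ in $\R^\mu$, a smooth $\Z^\mu$-periodic function $\varphi_i$ supported in the interiors of its cells, and a homogeneous constant-coefficient differential operator $\mathcal D_i$ of order $r_i\le k$, such that
\[
\mathcal Q_hf(t)=\sum_{i=1}^M\varphi_i(t/h)\,h^{r_i}\,(\mathcal D_if)\big(h\,o_i(t/h)\big)
\]
reproduces all polynomials of degree at most $k$, for every $h>0$. Here $o_i(t)$ is the center of the cell of the $i$-th grid containing $t$, and the term is zero if there is no such cell. For smooth $f$ and $|\alpha|\le k$,
\begin{equation}\label{qerror}
|\partial^\alpha(f-\mathcal Q_hf)(t)|\le Ch^{k+1-|\alpha|}\max_{|t'-t|_\infty\le h}|D^{k+1}f(t')| .
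\end{equation}
\end{lemma}
\begin{proof}
By scaling it suffices to construct $\mathcal Q=\mathcal Q_1$. We start from the empty sum and add terms for $r=0,\dots,k$. Suppose that the current $\mathcal Q$ reproduces polynomials of degree less than $r$.

Let $\mathcal P_r$ be the space of homogeneous polynomials of degree $r$, and let $a_r$ be its dimension. Identify its dual $\mathcal P_r^*$ with the homogeneous operators of order $r$. Define $\mathcal E_t\in\mathcal P_r^*$ by $\mathcal E_t(f)=(f-\mathcal Qf)(t)$. This is smooth in $t$. It is also periodic, because $\mathcal Q$ commutes with integer translations and $f(\cdot+j)-f$ has degree less than $r$.

Take $l=a_r+\mu$ shifted grids, and $l$ operators $\mathcal D_c\in\mathcal P_r^*$ any $a_r$ of which form a basis. By Eq.~\eqref{cover}, the linear map
\[
A_t:\R^l\to\mathcal P_r^*,\qquad A_t\beta=\sum_c\beta_c\chi_c(t)\mathcal D_c,
\]
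is onto for every $t$. Fix inner products, and put $\beta(t)=A_t^T(A_tA_t^T)^{-1}\mathcal E_t$ and $\varphi_c=\beta_c\chi_c$. These functions are smooth and periodic, and $\sum_c\varphi_c(t)\mathcal D_c=\mathcal E_t$. The $l$ new terms vanish on polynomials of degree less than $r$, and they cancel the error on $\mathcal P_r$. In total we use $\sum_{r\le k}(a_r+\mu)=M$ terms.

For Eq.~\eqref{qerror}, subtract from $f$ its Taylor polynomial of degree $k$ at $t$. Then $\partial^\alpha f(t)=0$, and each coefficient $h^{r_i}\mathcal D_if$ that occurs near $t$ is at most $Ch^{k+1}\max|D^{k+1}f|$. Differentiating $\varphi_i(t/h)$ contributes the factor $h^{-|\alpha|}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{bias}]
Put $b=\binom{\mu+k}{k}$. The quantity in Eq.~\eqref{symmetric} is at least $b/\binom{n+k}{n}$. It is symmetric in $\mu$ and $k$, so it is at least $b/\binom{n+\ell}{n}$. Thm.~\ref{lower} now gives the lower bounds. The upper bound for $\ILT$ is Prop.~\ref{main} with $r=k$. It remains to prove $N_k(\Bias)\le20\ell b$.

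{\bf Step 1: a first approximation.} Let $F$ be a smooth target and $K$ a ball. Write $y=(s,t)\in\R^p\times\R^\mu$ and put $B=K^+$. Apply Prop.~\ref{main} with $r=k-1$ on $[-1,2]^m\times B^{++}$. On that set we get
\[
E-F=O_\delta(\delta^k),\qquad V:=(D_xF)^{-1}(F-E)=O_\delta(\delta^k).
\]
Put $h=\delta^{3/2}$ and let $\mathcal Q_h$ act in the variable $t$. It commutes with derivatives in $s$ and $x$. For $|\alpha'|+|\alpha|+|\beta|\le k$, Eq.~\eqref{qerror} gives, on $Y\times K$,
\begin{equation}\label{linear}
|\partial_s^{\alpha'}\partial_t^\alpha\partial_x^\beta(V-\mathcal Q_hV)|\le Ch^{k+1-|\alpha|}\delta^{-1-|\alpha'|}\le C(h/\delta)^{1+|\alpha'|}\le C\delta^{1/2}.
\end{equation}

{\bf Step 2: realizing the correction.} Fix $i\le M$. Scale the $i$-th grid by $h$, and let $t_j$ be the centers of those cells that meet $[0,1]^\mu$. Let $\zeta_0$ be a cutoff that equals $1$ on $[0,1]^p$ and is supported in $(-1,2)^p$, with $\zeta_0=1$ if $p=0$. Put
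\[
X_{j,s}(x)=\Lambda^{-1}\delta^{-k}h^{r_i}\zeta_0(s)\,(\mathcal D_iV)(s,t_j,x),\qquad u_i(y)=\Lambda\delta^k\varphi_i(t/h).
\]
Since $h\le\delta$, the fields $\Lambda X_{j,s}$ are $O_h(1)$, uniformly in $j$. So there is a constant $\Lambda$, independent of $\delta$, for which Lem.~\ref{straight} applies to all the $X_{j,s}$.

Let $S^i_y=[\Gamma(X_{j,s}),T_{u_i(y)}]$ when $t$ lies in the $j$-th cell, and $S^i_y=I$ when $t$ lies in no cell. Choose a smooth $J$ that takes distinct integer values over these disjoint cells. By Lem.~\ref{rooms}, $S^i$ is $4$-realizable. By Lem.~\ref{straight}, on $Y\times B$ the map $S^i-I$ equals the $i$-th term of $\mathcal Q_hV$ plus $O_h(\delta^{2k})$. Each of these terms is $O_h(\delta^k)$.

For small $\delta$, all partial products of $S=S^1\cdots S^M$ map $K$ into $B$. Applying (A2) to one factor at a time gives
\[
S=I+\mathcal Q_hV+O_h(\delta^{2k})\qquad\text{on }Y\times K.
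\]

{\bf Step 3: error and count.} By (A2) and $D_xE=D_xF+O_h(\delta^k)$,
\[
E\circ S=E+(D_xF)\,\mathcal Q_hV+O_h(\delta^{2k})=F+(D_xF)(\mathcal Q_hV-V)+O_h(\delta^{2k}).
\]
In $C^k(Y\times K)$, the middle term is $O(\delta^{1/2})$ by Eq.~\eqref{linear}, and the last is $O(\delta^{2k}h^{-k})=O(\delta^{k/2})$. Hence $E\circ S\to F$.

The map $E\circ S$ is realizable with $4(\mu+1)\binom{\mu+k-1}{k-1}+4M$ reads. We have
\[
(\mu+1)\binom{\mu+k-1}{k-1}=\frac{(\mu+1)k}{\mu+k}\,b\le\min\{k,\mu+1\}\,b\le2\ell b .
\]
Also $M\le3b$, because $b\ge k\mu$. The total is at most $8\ell b+12b\le20\ell b$.
\end{proof}

\subsection{Proof for Proposition~\ref{wide}}\label{proofwide}
\begin{proof}
Apply Prop.~\ref{main} for $\Bias$, with $r=0$, on $[-1,2]^m\times K^{++}$. This uses $4(\mu+1)$ reads and gives $F^{-1}E-I=O_\delta(\delta)$. Let $\zeta(y,x)$ be a cutoff that equals $1$ on $Y\times K^+$ and is supported in the interior of the larger set. Put $H=I+\zeta\cdot(F^{-1}E-I)$.

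For small $\delta$, both $|H-I|$ and $\Vert D_xH-I\Vert$ are less than $\frac12$. So $H$ is a family, and $EH^{-1}=F$ on $Y\times K$. We factor $H$ by the near-identity decomposition used in \cite{Teshima,Lyu}. Each map $H^{(i)}=(H_1,\dots,H_i,x_{i+1},\dots,x_d)$ is a family, by the same bound on the Jacobian, and $H^{(i)}(H^{(i-1)})^{-1}$ changes only the $i$-th coordinate. Hence $H^{-1}$ needs at most $d$ further reads.
\end{proof}

\section{Affine coupling flows as backbones}\label{backbone}
Let $n\ge2$, and let $\mathcal G$ consist of the compositions of invertible affine maps and affine coupling layers
\[
(x',x_n)\mapsto\big(x',\,x_ne^{\sigma(x')}+t(x')\big),
\]
where $\sigma,t$ range over a dense subset of $C^\infty(\R^{n-1})$. Then the closure of $\mathcal G$ contains $\Diff^+(\R^n)$. This is the real form of the argument of Anders\'en and Lempert \cite{AL}, and we include it only for completeness.

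Consider the vector fields $\phi(\xi\cdot x)(a+w\cdot x)\,v$, with $\phi$ smooth and $\xi\cdot v=0$. They are complete, and in linear coordinates with $v=e_n$ their flows are affine coupling layers. So these flows lie in the closure of $\mathcal G$.

Let $\mathcal V$ be the closed complex span of these fields. It contains $e^{i\xi\cdot x}v$ and $e^{i\xi\cdot x}(v\cdot x)v$ whenever $v\perp\xi$. Take $|v|=|\xi|\ne0$, rotate the pair $(\xi,v)$ in its plane, and differentiate $e^{i\xi\cdot x}v$ with respect to the angle. This shows that $e^{i\xi\cdot x}\big(\xi-i(v\cdot x)v\big)\in\mathcal V$, and hence $e^{i\xi\cdot x}\xi\in\mathcal V$. Thus $\mathcal V$ contains all trigonometric vector fields, and so all smooth ones.

Every $f\in\Diff^+(\R^n)$ is the end of a smooth isotopy from the identity: use $(f(\lambda x)-f(0))/\lambda$ and the connectedness of the orientation-preserving affine group. Approximate the generating field by fields that are piecewise constant in time and are finite sums of the fields above. The Lie--Trotter product formula, which converges with all derivatives on compact sets, then approximates $f$ by compositions of their flows.

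\end{document}
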